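# Sharp Barycenter Counts for Multiobjective $f$-Divergence Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted sum of $\alpha$-divergences to many targets collapses to one divergence to a barycenter. We ask how many barycenters the Jensen–Shannon divergence needs. Let $L=\log(1/\varepsilon)$. In the worst case, the least number of positively weighted, unnormalized barycenters that reproduce the objective within $\varepsilon$ at every model is
$$\frac{L^3}{6\pi^2}+O(L^2\log L).$$
The upper bound is independent of the number of targets, the sample space, and the likelihood ratios. For a class of bounded $f$-divergences the constant is $1/(6\pi\kappa)$, where $\kappa$ is the decay rate of a Mellin transform of $f''$. Requiring the barycenters to be probability densities raises the count on $[0,1]$ to $\varepsilon^{-1+o(1)}$. Allowing negative weights lowers it to $O(L^2)$.

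## 1 Introduction

Given targets $P_1,\dots,P_m$ and a preference $\lambda$ in the probability simplex, consider the scalarized objective
$$F_\lambda(Q)=\sum_{i=1}^m\lambda_iD_f(P_i\|Q).$$
For an $\alpha$-divergence, $F_\lambda$ is a constant plus one weighted divergence to a power mean of the targets. Tang, Li, and Zhang (2026) use this identity to optimize other objectives, notably Jensen–Shannon (JS). They keep a single barycenter and correct its error by derivative calibration, which returns to all $m$ targets after each accepted step.

We ask how many barycenters would make that correction unnecessary. We seek a short objective with the same generator and positive weights that is uniformly close to $F_\lambda$. Such an objective remains convex in $Q$ and can be reused for every model family.

Barycenter densities can be chosen separately at each sample point, but their weights are shared by all points. The question is therefore a quadrature problem whose weights are fixed before the measure is known. We solve it up to a lower-order term.

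**Contributions.**

1. **A construction independent of the target count.** One sequence of stick-breaking weights gives accuracy $\varepsilon$ with $L^3/(6\pi\kappa)+O(L^2\log L)$ barycenters (Theorem 5.1). For JS, $\kappa=\pi$. Parameter gradients and Hessians are also controlled.
2. **A matching lower bound.** The leading constant is optimal, even if the weights may depend on the targets (Theorem 6.1).
3. **The roles of normalization and sign.** Probability barycenters, including subsets of the targets, require polynomial size in $1/\varepsilon$. Signed weights save at least a factor of order $L$.

**Organization.** Sections 2–3 give the definitions and earlier work. Sections 4–5 construct the barycenters, and Section 6 proves optimality. Section 7 treats the two variants. The appendices contain the proofs of the quadrature lemma and of the variants.

## 2 Problem formulation

Densities are taken relative to a $\sigma$-finite measure $\mu$ and may vanish. Let $f\in C^2(0,\infty)$ be convex with $f(1)=0$. For any integrable $c\ge0$, put $D_f(c\|Q)=\int qf(c/q)\,d\mu$, extending the integrand by continuity.

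**Definition 2.1 (Barycenter count).** An *$\varepsilon$-aggregate of size $k$* consists of weights $w_j>0$, integrable functions $c_j\ge0$ called barycenters, and a constant $v$, such that
$$\mathcal A(Q)=v+\sum_{j=1}^kw_jD_f(c_j\|Q)\tag{2.1}$$
satisfies $|F_\lambda(Q)-\mathcal A(Q)|\le\varepsilon$ for every probability density $q$. Let $N_f(\varepsilon)$ be the least size that suffices for all sample spaces, finite target families, and preferences.

Barycenters need not have mass one. For an $\alpha$-divergence the mass can be absorbed into the weight, as in Theorem 4.2 of Tang et al. For JS, Proposition 7.1 shows that free mass is essential.

Define the *spectrum* of $f$ by
$$M(z)=\int_0^\infty f''(u)\,u^{1-z}\,du,\qquad z=\gamma+i\omega.$$

**Assumption 2.2 (Spectral decay).** The integral converges for $0<\gamma<1$, and there are $\kappa>0$ and $A\ge1$ such that:

- (A1) $|M(z)|\le A\big(\frac{1+|\omega|}{\gamma(1-\gamma)}\big)^Ae^{-\kappa|\omega|}$ for $0<\gamma<1$.
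- (A2) $z(1-z)/M(z)$ extends holomorphically to $-1/A<\gamma<1+1/A$, with modulus at most $A(1+|\omega|)^Ae^{\kappa|\omega|}$.

Beta integrals and Stirling's formula verify the assumption in the following cases.

| Divergence | $f(u)$ | $M(z)$ | $\kappa$ |
|---|---|---|---|
| JS | $u\log u-(u+1)\log\frac{u+1}2$ | $\pi/\sin\pi z$ | $\pi$ |
| Skew JS, $0<s<1$ | $su\log u-(su+1-s)\log(su+1-s)$ | $s^z(1-s)^{1-z}\pi/\sin\pi z$ | $\pi$ |
| Triangular | $(u-1)^2/(u+1)$ | $4\pi z(1-z)/\sin\pi z$ | $\pi$ |
| Österreicher–Vajda (2003), $r>1$ | $(1+u^r)^{1/r}-2^{1/r-1}(1+u)$ | $\frac{r-1}r\mathrm B\big(1-\frac zr,1-\frac{1-z}r\big)$ | $\pi/r$ |

Reversing the arguments of $D_f$ replaces $M(z)$ by $M(1-z)$, so the results cover both orientations.

Throughout, Assumption 2.2 holds and $L=\log(1/\varepsilon)$ is large. The constant $C$ may change between occurrences. It and the constants in $O(\cdot)$ depend only on $f$. We write $t_\pm=\max\{\pm t,0\}$ and treat $\delta_{-\infty}$ as the zero measure.

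## 3 Related work

**Aggregation.** Amari (2007) identifies power means as minimizers of weighted $\alpha$-divergences. Tang et al. (2026) use the corresponding one-target identity for restricted model families. For other generators, their approximation bounds are local in the likelihood ratio or in the parameter step.

**Coresets.** JS is a bounded squared Hilbert distance (Fuglede and Topsøe, 2004). Sampling $O(\varepsilon^{-2})$ targets therefore gives an $\varepsilon$-aggregate. Dimension-free coresets for Euclidean and kernel clustering also have size bounds polynomial in $1/\varepsilon$ (Feldman et al., 2018; Jiang et al., 2021). We know of no earlier polylogarithmic upper bound, or unbounded lower bound, for $N_f$.

**Feature maps.** The spectral representation of JS underlies the feature maps of Vedaldi and Zisserman (2012) and Abdullah et al. (2015). Li et al. (2012) approximate the triangular kernel using products of factors $(y-y_l)/(y+y_l)$. Averaged features summarize the targets compactly, but they do not give an objective of the form (2.1).

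**Quadrature.** Lemma 4.2 combines Gauss rules for rational functions (Gautschi, 1993) with the products of Newman (1964) and tapered node clustering (see Trefethen et al., 2021). Quadrature with equal or prescribed weights for a given measure is studied by Peled (2009), Gilboa and Peled (2017), and Ehler et al. (2018). Bounding a weight by a nonnegative test function, as in Lemma 6.3, is classical and underlies Bernstein's equal-weight lower bound (see Peled, 2009). Here one weight sequence must serve all measures, and we optimize over that sequence.

## 4 Spectral form and positive quadrature

### 4.1 Reduction to one variable

Define
$$g(p,q)=\int_0^\infty\min\{p,uq\}f''(u)\,du.$$
This function is homogeneous of degree one, and concave and nondecreasing in each variable. Since $\partial_p^2g(p,1)=-f''(p)$, the sum $qf(p/q)+g(p,q)$ is linear in $(p,q)$. Elementary bounds on the minimum give, for $0<\gamma<1$,
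$$0\le g(p,q)\le M(\gamma)p^\gamma q^{1-\gamma},\qquad |g(p,q)-g(p',q)|\le g(|p-p'|,q).\tag{4.1}$$
The second bound also holds in the variable $q$.

The Mellin transform $\int_0^\infty g(p,1)p^{-z-1}dp$ equals $M(z)/(z(1-z))$. Inversion gives
$$g(e^t,q)=\frac1{2\pi i}\int_{\Re z=\gamma}\frac{M(z)}{z(1-z)}e^{zt}q^{1-z}\,dz.\tag{4.2}$$
Thus $M$ decomposes $D_f$ into $\alpha$-divergences with complex $\alpha=1-2z$.

For a candidate aggregate, set
$$E_x(q)=\sum_i\lambda_ig(p_i(x),q)-\sum_jw_jg(c_j(x),q).$$
The linear terms integrate to a constant, so
$$F_\lambda(Q)-\mathcal A(Q)=\text{constant}-\int E_x(q(x))\,d\mu(x).\tag{4.3}$$
Let $\bar p=\sum_i\lambda_ip_i$. Where $\bar p(x)>0$, define
$$\nu_x=\sum_i\lambda_i\delta_{\log(p_i(x)/\bar p(x))},\qquad\sigma_x=\sum_jw_j\delta_{\log(c_j(x)/\bar p(x))}.$$
Then $\nu_x(\mathbb R)\le1$ and $\int e^td\nu_x=1$. By homogeneity,
$$E_x(q)=\bar p(x)\int g\big(e^t,q/\bar p(x)\big)\,d(\nu_x-\sigma_x)(t).\tag{4.4}$$

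Put $\kappa'=\kappa-1/L$. Let $\mathcal F$ consist of the functions $\varphi$ that are holomorphic near the strip $|\Im\zeta|\le\kappa'$ and satisfy on it
$$|\varphi(\zeta)|\le\min\{e^{\Re\zeta/L},e^{(1-1/L)\Re\zeta}\}.$$

**Lemma 4.1 (Analytic integrands).** For $q>0$, the functions $\partial_\zeta g(e^\zeta,q)$ and $(q\partial_q)^rg(e^\zeta,q)$, $r=0,1,2$, belong to $L^C(1+q)\mathcal F$.

*Proof.* Use (4.2) with $\gamma=1/L$ and with $\gamma=1-1/L$. The derivatives insert a factor $z$ or $(1-z)^r$. By (A1), the integrand is bounded on the strip by
$$L^C(1+|\omega|)^{A+2}e^{-|\omega|/L}e^{\gamma\Re\zeta}q^{1-\gamma}.$$
Integrate in $\omega$ and use $q^{1-\gamma}\le1+q$. ∎

### 4.2 Quadrature at one mass scale

A measure of mass $e^{-b}$ needs only relative accuracy $e^{b-L}$. For $0\le b\le L$, set
$$I_b=[b-L,\ b+3\log L],\qquad n(b)=\frac{L^2-b^2}{4\pi\kappa}+C_0L\log L,\qquad\beta=\frac\pi{2\kappa'}.$$

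**Lemma 4.2 (Positive quadrature).** For a sufficiently large constant $C_0$:

1. There is a monic polynomial $\Pi$, with negative zeros and degree at most $2n(b)-2$, such that every $\varphi\in\mathcal F$ is within $L^Ce^{b-L}$ on $I_b$ of $V(e^{\beta t})/\Pi(e^{\beta t})$ for some polynomial $V$ with $\deg V<\deg\Pi$.
2. For every finite positive measure $\rho$ on $I_b$, there is a positive measure $\rho'$ of the same mass, supported on at most $n(b)$ points of $I_b$, such that
$$\Big|\int\varphi\,d(\rho-\rho')\Big|\le L^Ce^{b-L}\rho(I_b)\qquad(\varphi\in\mathcal F).$$

Appendix A contains the proof.

## 5 Stick-breaking barycenters

### 5.1 Construction

Starting from $b_1=0$, define
$$w_j=\frac{e^{-b_j}}{n(b_j)+2},\qquad e^{-b_{j+1}}=e^{-b_j}-w_j.\tag{5.1}$$
Let $k$ be the last index with $b_k\le L$. These weights sum to less than one and do not depend on the targets.

> **Algorithm 1: Barycenter values at a point $x$**
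>
> If $\bar p(x)=0$, set every $c_j(x)=0$. Otherwise start from the residual $\rho=\nu_x$. For $j=1,\dots,k$:
>
> 1. Delete the part of $\rho$ to the left of $I_{b_j}$.
> 2. Replace its part on $I_{b_j}$ by the quadrature of Lemma 4.2.
> 3. If an atom in $I_{b_j}$ has mass at least $w_j$, let $t$ be the leftmost such atom. Subtract $w_j\delta_t$ from $\rho$ and set $c_j(x)=\bar p(x)e^t$. Otherwise set $c_j(x)=0$.

Every operation, including the Gauss rule of Appendix A, is Borel in the target values. Also $c_j\le L^3e^L\bar p$, so each $c_j$ is integrable.

### 5.2 Uniform accuracy

**Theorem 5.1 (Upper bound).** Every target family has an $\varepsilon$-aggregate of size at most
$$\frac{L^3}{6\pi\kappa}+O(L^2\log L).$$
Its weights depend only on $f$ and $\varepsilon$, and for all $x$ and $q>0$,
$$|(q\partial_q)^rE_x(q)|\le\tfrac\varepsilon2\big(\bar p(x)+q\big),\qquad r=0,1,2.\tag{5.2}$$

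*Proof.* **Size.** By (5.1), $1/(n(b_j)+2)\le b_{j+1}-b_j\le1$. The function $n$ is decreasing and $O(L^2)$. Hence
$$k\le\sum_{j\le k}(n(b_j)+2)(b_{j+1}-b_j)\le\int_0^Ln(b)\,db+O(L^2)=\frac{L^3}{6\pi\kappa}+O(L^2\log L).$$

**Residual mass.** We claim that $\rho$ has mass at most $e^{-b_j}$ before iteration $j$. This holds for $j=1$. Steps 1 and 2 do not increase the mass. If step 3 subtracts $w_j$, the claim passes to $j+1$ by (5.1).

Otherwise the mass on $I_{b_j}$ is at most $n(b_j)w_j$. To the right of $I_{b_j}$ the residual still equals $\nu_x$, because the right endpoints increase with $j$. By Markov's inequality its mass there is at most $e^{-b_j}L^{-3}\le w_j$. The total is at most $(n(b_j)+1)w_j=e^{-b_{j+1}}$, which proves the claim.

**Error.** Fix $\varphi\in\mathcal F$. Step 1 changes $\int\varphi\,d\rho$ by at most
$$e^{-b_j}e^{(1-1/L)(b_j-L)}\le e^{1-L}.$$
Step 2 changes it by at most $L^Ce^{-L}$. Step 3 moves mass from $\rho$ to $\sigma_x$ without error.

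The final residual has mass at most $e^{-L}$ and equals $\nu_x$ on $(2L,\infty)$. We have $|\varphi(t)|\le e^2$ for $t\le2L$, and $|\varphi(t)|\le e^{t-L}$ for $t>2L$. The final residual thus contributes $O(e^{-L})$. Summing over the $O(L^3)$ iterations gives
$$\Big|\int\varphi\,d(\nu_x-\sigma_x)\Big|\le L^Ce^{-L}.$$

Lemma 4.1 and (4.4) now give (5.2) with $L^Ce^{-L}$ in place of $\varepsilon/2$. Run the construction with $L+C'\log L$ in place of $L$, for a large constant $C'$. This proves (5.2) and changes the size bound by $O(L^2\log L)$. Finally, choose $v$ to cancel the constant in (4.3) and integrate (5.2) with $r=0$. ∎

**Corollary 5.2 (Optimization without calibration).** Over any model family, a minimizer of this $\mathcal A$ is $2\varepsilon$-optimal for $F_\lambda$. Suppose also that $\|\nabla\log q_\theta\|\le S$, that $\|\nabla^2\log q_\theta\|_{\rm op}\le S^2$, and that differentiation under the integral is valid. Then the parameter gradients of $F_\lambda(Q_\theta)$ and $\mathcal A(Q_\theta)$ differ by at most $S\varepsilon$, and their Hessians by at most $2S^2\varepsilon$.

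*Proof.* The first claim follows from uniform accuracy. For the others, write $a=\nabla\log q_\theta$. Then
$$\nabla E_x=(q\partial_qE_x)\,a,\qquad\nabla^2E_x=\big((q\partial_q)^2E_x\big)aa^\top+(q\partial_qE_x)\nabla a.$$
Apply (5.2) and integrate. ∎

## 6 Optimality of the count

**Theorem 6.1 (Sharp barycenter count).** Under Assumption 2.2,
$$N_f(\varepsilon)=\frac{L^3}{6\pi\kappa}+O(L^2\log L).$$
The lower bound holds for equally weighted step densities on $[0,1]$.

For each scale $e^{-b}$, we construct a measure that can be matched only by using about $n(b)e^{-b}$ of total weight, in pieces no larger than about $e^{-b}$. One target family then presents all these measures at different sample points.

For a compactly supported signed measure $\rho$, write
$$\|\rho\|=\sup_{q>0}\frac1{1+q}\Big|\int g(e^t,q)\,d\rho(t)\Big|.$$

### 6.1 Recovering local information

**Lemma 6.2 (Inversion).** Let $\psi_{s,\xi}(t)=e^{-(t-s)^2+i\xi(t-s)}$, with $|s|\le L$ and $\kappa|\xi|\le2L$. Then
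$$\Big|\int\psi_{s,\xi}\,d\rho\Big|\le L^Ce^{\kappa|\xi|+s_-}\|\rho\|.$$

*Proof.* The transform $\int\psi_{s,\xi}(t)e^{-zt}dt$ equals $\Psi(z)=\sqrt\pi\,e^{-zs+(z-i\xi)^2/4}$. Define
$$\chi(u)=\frac1{2\pi i}\int_{\Re z=\gamma}\frac{z(1-z)}{M(z)}\Psi(z)e^{zu}\,dz.$$
By (A2) and Gaussian decay, this does not depend on $\gamma\in[-1/L,1+1/L]$. Moreover,
$$|\chi(u)|\le Ce^{\gamma(u-s)}\int(1+|\omega|)^Ae^{\kappa|\omega|-(\omega-\xi)^2/4}d\omega\le L^Ce^{\kappa|\xi|+\gamma(u-s)}.$$
Taking $\gamma=-1/L$ for $u>0$ and $\gamma=1+1/L$ for $u<0$ gives
$$\int(1+e^{-u})|\chi(u)|\,du\le L^Ce^{\kappa|\xi|+s_-}.$$
Both $e^{-u/2}\chi(u)$ and $e^{-u/2}g(e^u,1)$ are integrable. The convolution theorem on $\Re z=1/2$ yields
$$\psi_{s,\xi}(t)=\int g(e^{t-u},1)\chi(u)\,du=\int g(e^t,e^u)e^{-u}\chi(u)\,du.$$
Integrating against $\rho$ proves the bound. ∎

### 6.2 Small weights at every scale

Let $\Lambda=A_1\log L$ for a large constant $A_1\ge3$. For $\Lambda\le b\le L-\Lambda$, set
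$$\tau=e^{-b},\qquad\ell=L-b-\Lambda,\qquad J=[-\ell,\ b-\Lambda],\qquad h(t)=(\ell-t_-)_+.$$
Let $\nu^b$ have density $\tau h(t)/(2\pi\kappa)$ on $J$ and vanish elsewhere. Its mass is
$$\nu^b(J)=\tau\Big(\frac{L^2-b^2}{4\pi\kappa}+O(L\log L)\Big).\tag{6.1}$$
Both this mass and $\int e^td\nu^b$ are $O(L^{2-A_1})$, hence less than $1/2$. Given positive weights, write $S(u)=\sum_{w_j\le u}w_j$.

**Lemma 6.3 (Required small weights).** If $\sigma=\sum_jw_j\delta_{t_j}$ satisfies $\|\sigma-\nu^b\|\le L^3e^{-L}$, then
$$S(\tau e^{1/L})\ge\tau\Big(\frac{L^2-b^2}{4\pi\kappa}-CL\log L\Big).$$

*Proof.* On $J$ we have $h(s)+s_-=\ell$. For $A_1$ large enough, Lemma 6.2 therefore gives
$$\Big|\int\psi_{s,\xi}\,d(\sigma-\nu^b)\Big|\le\frac\tau L\qquad\text{for }s\in J,\ \ \kappa|\xi|\le h(s)+1.\tag{6.2}$$

**Atoms in $J$ are small.** Fix $s\in J$ and put $\Omega=(h(s)+1)/\kappa$. The Fejér kernel
$$\Phi(u)=\Big(\frac{\sin(\Omega u/2)}{\Omega u/2}\Big)^2$$
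is an average of the functions $e^{i\xi u}$ over $|\xi|\le\Omega$. It satisfies $\Phi\ge0$, $\Phi(0)=1$, and $\int\Phi=2\pi/\Omega$. Since $h$ is 1-Lipschitz, $h(s+u)e^{-u^2}\le h(s)+1$. Positivity of $\sigma$ and (6.2) give
$$\sigma(\{s\})\le\int e^{-(t-s)^2}\Phi(t-s)\,d\sigma(t)\le\frac{\tau(h(s)+1)}{2\pi\kappa}\cdot\frac{2\pi}\Omega+\frac\tau L\le\tau e^{1/L}.$$
Hence $S(\tau e^{1/L})\ge\sigma(J)$.

**The mass of $J$ is retained.** Put $H=\pi^{-1/2}\int_J\psi_{s,0}\,ds$, and let $s_1,s_2$ be the endpoints of $J$. The Gaussian tail bound gives
$$|H-\mathbf 1_J|\le\psi_{s_1,0}+\psi_{s_2,0}.$$
The right side has integral $O(L\tau)$ under $\nu^b$, and therefore under $\sigma$ by (6.2). Integrating (6.2) over $s\in J$ also gives $|\int H\,d(\sigma-\nu^b)|\le\tau$. Thus $\sigma(J)\ge\nu^b(J)-O(L\tau)$, and (6.1) finishes the proof. ∎

### 6.3 From uniform to pointwise accuracy

**Lemma 6.4.** On $[0,1]$ with Lebesgue measure, suppose $\bar p\equiv1$. For every $\varepsilon$-aggregate and $0<\eta\le1$, the set where $\|\nu_x-\sigma_x\|>4\varepsilon/\eta$ has measure less than $\eta$.

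*Proof.* Write $\mathcal E(q)=\int_0^1E_x(q(x))\,dx$. By (4.3), $\mathcal E$ is within $\varepsilon$ of a fixed constant on probability densities.

This extends to all $q\ge0$ with $\int q\le1$. Indeed, add the missing mass uniformly on $[0,a]$. By (4.1) and Cauchy–Schwarz, each term $\int g(c,q)$ changes by at most $M(1/2)(\int_0^ac)^{1/2}$, which tends to zero with $a$. Since $\mathcal E(0)=0$, we obtain $|\mathcal E(q)|\le2\varepsilon$ whenever $\int q\le1$.

Suppose the lemma fails. For one choice of sign, there is a set $G$ of measure at least $\eta/2$ and a measurable rational-valued $q>0$ on $G$ with
$$\pm E_x(q(x))>\frac{4\varepsilon}\eta(1+q(x)).$$
Choose $G'\subseteq G$ with $\int_{G'}(1+q)=\eta/2$. Then $\int q\mathbf 1_{G'}\le1$ and $|\mathcal E(q\mathbf 1_{G'})|>2\varepsilon$, a contradiction. ∎

### 6.4 Proof of Theorem 6.1

By Theorem 5.1, only the lower bound remains. Let $\mathcal B=L^{-1}\mathbb Z\cap[\Lambda,L-\Lambda]$ and $T=|\mathcal B|\le L^2$.

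**The targets.** For large $m$ and each $b\in\mathcal B$, there are numbers $a_{b,1},\dots,a_{b,m}\ge0$ with average one such that
$$\Big\|\frac1m\sum_i\delta_{\log a_{b,i}}-\nu^b\Big\|\le\varepsilon.$$
To see this, approximate $\nu^b$ weakly by $\lfloor m\nu^b(J)\rfloor$ atoms of mass $1/m$ in $J$. By (4.1), the functions $g(e^t,q)/(1+q)$ are uniformly bounded and equicontinuous on $J$, so the error in $\|\cdot\|$ tends to zero. Use one further value, at most $m$, to bring the average to one. It adds error at most $M(1/2)m^{-1/2}$. Set the remaining values to zero.

Divide $[0,1]$ into $T$ equal intervals indexed by $\mathcal B$, and each of these into $m$ equal parts. On part $l$ of interval $b$, set $p_i=a_{b,i+l}$, with indices modulo $m$. Each $p_i$ is a probability density. With $\lambda_i=1/m$, we have $\bar p\equiv1$, and $\|\nu_x-\nu^b\|\le\varepsilon$ on interval $b$.

**Counting the weights.** Take any $\varepsilon$-aggregate of size $k$. Lemma 6.4 with $\eta=1/T$ gives a point $x$ in each interval $b$ with
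$$\|\sigma_x-\nu^b\|\le(4T+1)\varepsilon\le L^3e^{-L}.$$
The weights do not depend on $x$. Hence Lemma 6.3 applies to the same function $S$ for every $b\in\mathcal B$.

Each weight contributes exactly one to $\int_0^\infty S(u)u^{-2}du$. The intervals $[e^{-b+1/L},e^{-b+2/L}]$, $b\in\mathcal B$, have disjoint interiors. Therefore
$$
\begin{aligned}
k=\int_0^\infty\frac{S(u)}{u^2}\,du&\ge\big(e^{-1/L}-e^{-2/L}\big)\sum_{b\in\mathcal B}\Big(\frac{L^2-b^2}{4\pi\kappa}-CL\log L\Big)\\
&=\frac{L^3}{6\pi\kappa}-O(L^2\log L).\qquad∎
\end{aligned}
$$

The theorem is unchanged if all densities must be strictly positive. By (4.1), mixing in a small multiple of a positive density changes each divergence by a uniformly small amount.

## 7 Extension to normalized barycenters and signed weights

**Proposition 7.1 (Probability barycenters).** On $[0,1]$ with Lebesgue measure, require $\int c_j=1$ in Definition 2.1. The worst-case size is then between $L^{-C}/\varepsilon$ and $L^C/\varepsilon$.

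The lower bound applies in particular to positively reweighted subsets of the targets.

**Proposition 7.2 (Signed weights).** If weights $w_j\in\{-1,+1\}$ are allowed in Definition 2.1, then $O(L^2)$ barycenters suffice.

Thus the cubic order in Theorem 6.1 depends on positivity. Both proofs are in Appendix B.

## 8 Discussion and conclusion

The three logarithms have separate sources. The relevant log-likelihood ratios span an interval of length of order $L$. Quadrature needs order $L$ nodes per unit length. Shared positive weights must supply those nodes at order $L$ mass scales. Integrating the node count $(L^2-b^2)/(4\pi\kappa)$ over the scale $b$ gives the constant.

**Scope.** The count concerns objectives of the form (2.1), and is not a lower bound for arbitrary summaries of the targets. The error is additive and the preference is fixed. Algorithm 1 reads all targets once at each sample point, so savings require a reusable support or grid. We have not optimized the remainder term or studied floating-point stability. The optimal count for signed weights is not determined here.

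## Appendix A. Proof of the quadrature lemma

The map $y=y(\zeta)=e^{\beta\zeta}$ sends the strip $|\Im\zeta|\le\kappa'$ injectively into $\Re y\ge0$. In this appendix, put
$$D=\frac{3\log L}\beta,\qquad h(t)=(L-b-t_-)_+,\qquad d(t)=\frac{h(t)+1}{\pi\kappa'}.$$

**A product that is small on $I_b$.** Start at $t_0=b-L-D$ and choose $t_1<t_2<\cdots$ with $\int_{t_{l-1}}^{t_l}d=1$. Stop at the first $t_N\ge b+3\log L+D$. Each cell $[t_{l-1},t_l]$ has length at most $\pi\kappa$. Since $\int_{b-L}^bh=(L^2-b^2)/2$,
$$N=\frac{L^2-b^2}{2\pi\kappa}+O(L\log L).$$
Set $y_l=y(t_l)$ and
$$B(\zeta)=\prod_{l=0}^N\frac{y-y_l}{y+y_l}.$$
For real $t$, we have $-\log|B(t)|=\sum_lK(t-t_l)$, where $K(u)=-\log|\tanh(\beta u/2)|$. The kernel $K$ decreases in $|u|$, decays like $e^{-\beta|u|}$, and has integral $\pi^2/(2\beta)=\pi\kappa'$.

Fix $t\in I_b$ and a cell $Z$ containing it. Assign to every other cell its endpoint nearest to $t$. These endpoints are distinct, so
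$$\sum_lK(t-t_l)\ge\int_{t_0}^{t_N}K(t-u)d(u)\,du-\int_ZK(t-u)d(u)\,du.$$
The first integral is at least $h(t)-C$, because $d$ is $C$-Lipschitz, $d=O(L)$, and $\int_{|u|>D}K=O(L^{-3})$. The second is at most
$$CL\int_{|u|\le1/L}K+K(1/L)=O(\log L).$$
Consequently,
$$|B(t)|\le L^Ce^{b-L+t_-}\qquad(t\in I_b).\tag{A.1}$$

Let $\mathcal R$ be the rectangle $t_0-D\le\Re\zeta\le t_N+D$, $|\Im\zeta|\le\kappa'$. It lies in $|\Re\zeta|\le2L$. On its horizontal sides $y$ is imaginary, so $|B|=1$. On its vertical sides each of the $O(L^2)$ factors has modulus at least $1-2L^{-3}$. Thus $|B|\ge1/2$ on $\partial\mathcal R$.

**A rational weight.** Put $s=\lceil1/\beta\rceil$ and $a=1/(\beta s)\le1$, and define
$$W(\zeta)=\prod_{r=0}^{\lceil2\beta L\rceil}\Big(\frac{y+e^{-r-a}}{y+e^{-r}}\Big)^s.$$
For $\Re y\ge0$ and $c>0$,
$$1\le\frac{|y+c|}{\max\{|y|,c\}}\le1+\min\Big\{\frac{|y|}c,\frac c{|y|}\Big\}.$$
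The last terms have a bounded sum when $c$ runs through a geometric sequence of ratio $1/e$. With $u=-\beta\Re\zeta$, it follows that on $\mathcal R$,
$$\log|W(\zeta)|=s\sum_r\big(\min\{u,r\}-\min\{u,r+a\}\big)+O(1)=-(\Re\zeta)_-+O(1).\tag{A.2}$$
In particular, $|\varphi/W|\le C$ on $\mathcal R$ for every $\varphi\in\mathcal F$.

**Interpolation.** For $t\in I_b$ distinct from the $t_l$, the residue theorem gives
$$\frac{W(t)B(t)}{2\pi i}\oint_{\partial\mathcal R}\frac{\varphi(\zeta)}{W(\zeta)B(\zeta)}\,\frac{\beta y(\zeta)\,d\zeta}{y(\zeta)-y(t)}=\varphi(t)-U(t),$$
where
$$U(t)=W(t)B(t)\sum_l\frac{u_l}{y(t)-y_l}$$
and the coefficients $u_l$ do not depend on $t$. The contour has length $O(L)$, and $|y(\zeta)|\le2|y(\zeta)-y(t)|$ on it. By (A.1), (A.2), and continuity,
$$|\varphi-U|\le L^Ce^{b-L}\quad\text{on }I_b.$$
Let $\Pi$ be the product of the displayed denominators of $B$ and $W$. Then $U=V(y)/\Pi(y)$ with $\deg V<\deg\Pi=N+O(L)$. This proves part 1.

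**Gauss quadrature.** Put $n=\lfloor\deg\Pi/2\rfloor+1\le n(b)$. If $\rho$ is supported on at most $n$ points, keep it. Otherwise take the $n$-point Gauss rule for $\rho/\Pi$ in the variable $y$. Its weights are positive, its nodes lie in $y(I_b)$, and it is exact through degree $2n-1\ge\deg\Pi$.

Multiply each weight by the value of $\Pi$ at its node, and return to the variable $t$, to obtain $\rho'$. The measures $\rho$ and $\rho'$ agree on $U$ and on $1=\Pi/\Pi$. Part 2 follows from part 1. ∎

## Appendix B. Proofs of the extensions

### B.1 Proof of Proposition 7.1

**Lower bound.** Let $m=\lfloor L^{-A_2}/\varepsilon\rfloor$ for a large constant $A_2$. Take equally weighted targets that are uniform on $m$ disjoint intervals of length $1/m$. Then $\bar p\equiv1$ and $\nu_x=m^{-1}\delta_s$, with $s=\log m$.

By Lemma 6.4, $\|\nu_x-\sigma_x\|\le8\varepsilon$ on a set of measure at least $1/2$. On that set, Lemma 6.2 gives
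$$\int(\psi_{s,0}-\psi_{s-1,0})\,d\sigma_x\ge\frac{1-e^{-1}}m-L^C\varepsilon>0.$$
The integrand is positive only for $t>s-1/2$. Thus some $c_j(x)$ exceeds $me^{-1/2}$, and $k=\sum_j\int c_j\ge m/4$.

**Upper bound.** Use $k\le e^{2L}$ equal weights. Put $G_x(u)=\sum_i\lambda_i\mathbf 1\{p_i(x)>u\}$. Choose the quantiles $c_j(x)$ so that $\#\{j:c_j(x)>u\}=\lfloor kG_x(u)\rfloor$ for almost every $u>0$.

The remainder $r_x=G_x-\lfloor kG_x\rfloor/k$ lies in $[0,1/k]$ and has integral at most $\bar p(x)$. Since $\partial_pg$ is nonnegative and nonincreasing in $p$,
$$0\le E_x(q)=\int_0^\infty\partial_pg(u,q)\,r_x(u)\,du\le\frac{g(k\bar p(x),q)}k.$$
By (4.1) and Hölder's inequality, the integrated error is at most $M(\gamma)k^{\gamma-1}$. For $\gamma=1/L$, (A1) bounds this by $L^C/k$.

It remains to normalize. Lyapunov's convexity theorem partitions $[0,1]$ into $k$ sets, each carrying a fraction $1/k$ of every $\int c_j$. Rotate the labels $j$ by $l$ on the $l$th set. This preserves $E_x$ and gives every barycenter the same mass, at most one.

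Add the missing mass to $c_j$ on $Z_j=[(j-1)/k,j/k]$. By (4.1), the integrated error changes by at most
$$\frac{M(\gamma)}k\sum_jQ(Z_j)^{1-\gamma}\le M(\gamma)k^{\gamma-1}.$$
Taking $k=\lceil L^{C}/\varepsilon\rceil$ with $C$ large completes the proof. ∎

### B.2 Proof of Proposition 7.2

We use Markov's moment theorem (Krein and Nudel'man, 1977, Chapter VII). Let $\mathcal U$ be a $d$-dimensional space of real continuous functions on a compact interval, whose nonzero members have at most $d-1$ zeros. For every measurable $0\le G\le1$, there is a union $Z$ of at most $d+1$ intervals with $\int UG=\int_ZU$ for all $U\in\mathcal U$.

Let $\varphi(t)=g(e^t,q)/(1+q)$. Apply Lemmas 4.1 and 4.2 with $(2L,L)$ in place of $(L,b)$, and take real parts. On $[-L,L]$, the derivative $\varphi'$ is then within $L^Ce^{-L}$ of the space $\mathcal U=\{V/\Pi:\deg V<\deg\Pi\}$. This space is independent of $q$, has the required zero property, and has dimension $d=O(L^2)$.

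Put $G(t)=\nu_x((t,\infty))\le\min\{1,e^{-t}\}$. Then $\int\varphi\,d\nu_x=\int\varphi'G\,dt$, and the range $|t|>L$ contributes at most $L^Ce^{-L}$. Markov's theorem gives intervals $[a_l,b_l]\subseteq[-L,L]$, possibly degenerate, such that for all $q$,
$$\Big|\int\varphi\,d\nu_x-\sum_{l=1}^{d+1}\big(\varphi(b_l)-\varphi(a_l)\big)\Big|\le L^Ce^{-L}.$$
Use the barycenters $\bar pe^{b_l}$ with weight $+1$ and $\bar pe^{a_l}$ with weight $-1$.

To make the choices measurable in $x$, first round the bounded vector $(p_i/\bar p)_{\lambda_i>0}$ down to a fine finite grid. By (4.1), this adds an arbitrarily small error. Equations (4.3) and (4.4), with $L$ increased by $O(\log L)$, give the result. ∎
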